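\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\rt}{\mathrel{:\!\cdot}}
\newcommand{\N}{\mathbb N}
\newcommand{\Nb}{\overline{\mathbb N}}
\newcommand{\w}[1]{\mathbf{#1}}

\title{The $(k,\ell)$-hierarchy of analogical proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reasoning by analogy carries knowledge from a familiar situation to a new one, and its basic statements are the analogical proportions ``$a$ is to $b$ what $c$ is to $d$''. In Anti\'c's algebraic framework, proportions are justified by rewrite rules. The $(k,\ell)$-fragment admits only rules with at most $k$ variables, each occurring at most $\ell$ times per side, and Anti\'c asked how these fragments are related. We show that the sets of fragments in which a proportion can hold are exactly the closed subsets of $\{1,2,\ldots,\infty\}^2$, and for finite algebras exactly the clopen ones. Commutative semigroups with all elements named suffice. Arbitrary oscillation also occurs in the standard domains. For the positive integers with multiplication and all constants, and with $\ell=\infty$, we determine all possible sets of values of $k$, and we prove that the number of variables needed to get all proportions between numbers up to $N$ right is $\Theta((\log N/\log\log N)^{2/3})$. For words over a suitable finite alphabet, the truth values in finitely many fragments with $4\leq k<\infty$ can be prescribed freely, even for analogies that replace a single letter.
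\end{abstract}

\maketitle

\section{Introduction}

\textbf{Analogical reasoning} treats a new situation by matching it with one that is already understood \cite{Gentner83}. \textbf{Analogical proportions}, written $a:b::c:d$, are the simplest such matches. They have been modelled axiomatically by Lepage \cite{Lepage03}, in boolean logic by Miclet and Prade \cite{Miclet09}, and by factorizations in semigroups by Stroppa and Yvon \cite{Stroppa06}. Anti\'c \cite{Antic22} defined them in every algebra: roughly, $d$ completes a proportion if the set of rewrite rules which turn both $a$ into $b$ and $c$ into $d$ is maximal.

Since these sets are hard to compute, Anti\'c \cite[\S5]{AnticII} proposed the \textbf{$(k,\ell)$-fragments}, which bound the number of variables in a rule and the number of their occurrences (see \cite{AnticSim} for their counterpart for similarity). He studied the monolinear fragment $(1,1)$ for numbers and words, separated it from the full framework by $2:4::3:6$, and gave procedures for the fragments $(k,\infty)$ in finite algebras. In his conclusion he asked how the fragments are related and whether they form a \textbf{hierarchy}. The \textbf{purpose of this paper} is to answer this question. It is \textbf{motivated} by a practical concern: having decided a proportion in some fragments, one would like to know what follows for the others.

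We call the set of fragments in which a proportion holds its \emph{spectrum}. In \S\ref{s:ST} we prove the \textbf{Spectrum Theorem}: the spectra are the closed subsets of $\{1,2,\ldots,\infty\}^2$, and the spectra in finite algebras are the clopen ones. So no two fragments agree in all algebras, and none implies another. The only general law is that truth passes to limits.

The algebras in that theorem are built for the purpose. In \S\ref{s:N} we therefore turn to \textbf{multiplicative arithmetical proportions} between positive integers, with $\ell=\infty$. A proportion which holds for $k=1$ holds for all $k$, and from some $k$ on the truth value is that of the full framework. We show that these are the only restrictions. For instance, there are four integers which are in proportion with two variables, not with three, and again with four. We also give matching \textbf{upper and lower bounds} of order $(\log N/\log\log N)^{2/3}$ for the level at which the hierarchy becomes stationary on the numbers up to $N$.

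The work closest to the technique of \S\ref{s:N} is that of Bogart, O'Neill, and Woods \cite[Theorems 2.1 and 3.2]{Bogart22} on quotients of numerical semigroups. They show by a parity argument that having few generators forces further elements, and they force one particular element by adding complements. We borrow the second idea in Theorem \ref{t:height}. In Lemma \ref{l:Car} we use Carath\'eodory's theorem in place of parity.

Finally, \S\ref{s:W} treats \textbf{word proportions}, with or without the empty word. Over a suitable finite alphabet, an analogy which merely replaces one letter by another can take any prescribed truth values in finitely many fragments with $4\leq k<\infty$. It can also fail in the full framework. This limits the comparison with Stroppa and Yvon's model in \cite[Theorem 43]{AnticII}: it cannot be extended from factorizations into letters to factorizations into words, not even into three words.

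\section{Preliminaries}

We recall the definitions of \cite{Antic22,AnticII} for a single algebra. Let $\N:=\{0,1,\ldots\}$, $\N_i:=\{i,i+1,\ldots\}$, $\Nb:=\N_1\cup\{\infty\}$, and $\Omega:=\Nb^2$. We order $\Omega$ componentwise by $\leq$.

A \textit{\textbf{rule}} is a pair of terms $s\to t$ such that every variable of $t$ occurs in $s$. We identify rules which differ by a renaming of variables. A rule lies in the \textit{\textbf{fragment}} $\omega=(k,\ell)\in\Omega$ iff it has at most $k$ variables, each of which occurs at most $\ell$ times in $s$ and at most $\ell$ times in $t$. It \textit{\textbf{justifies}} the arrow $a\to b$ iff $s(\w o)=a$ and $t(\w o)=b$ for some tuple $\w o$ of elements, and it is \textit{\textbf{trivial}} iff it justifies every arrow. We write $\uparrow^\omega(a\to b)$ for the set of rules in the fragment $\omega$ which justify $a\to b$.

\begin{notation}
When $a,b,c$ are fixed, we put
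\[
J^\omega(d'):=\ \uparrow^\omega(a\to b)\ \cap\uparrow^\omega(c\to d').
\]
We write $k$ for $(k,\infty)$, and we drop the index $(\infty,\infty)$ of the full framework.
\end{notation}

\begin{definition}\label{d:prop}
The \textit{\textbf{arrow proportion}} $a\to b\rt_\omega c\to d$ holds iff
\begin{enumerate}
\item[(a)] all rules in $\uparrow^\omega(a\to b)\ \cup\uparrow^\omega(c\to d)$ are trivial, or
\item[(b)] $J^\omega(d)$ contains a non-trivial rule and there is no $d'$ with $J^\omega(d)\subsetneq J^\omega(d')$.
\end{enumerate}
The \textit{\textbf{analogical proportion}} $a:b::_\omega c:d$ holds iff
\[
a\to b\rt_\omega c\to d,\qquad c\to d\rt_\omega a\to b,\qquad b\to a\rt_\omega d\to c,\qquad d\to c\rt_\omega b\to a.
\]
The \textit{\textbf{spectrum}} of the quadruple $(a,b,c,d)$ is $\{\omega\in\Omega\mid a:b::_\omega c:d\}$.
\end{definition}

A rule in $J(d)$ is \textit{\textbf{characteristic}} for $a\to b\rt c\to d$ iff it justifies $c\to d'$ only for $d'=d$. The following observation applies to all algebras which we construct or study.

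\begin{fact}\label{f:char}
Suppose that an algebra has at least two elements and that each is named by a constant. Then case (a) never occurs, and an arrow proportion holds in every fragment containing a characteristic rule for it.
\end{fact}
\begin{proof}
The ground rule $a\to b$ is non-trivial and lies in every fragment. A characteristic rule is non-trivial and belongs to no $J(d')$ with $d'\neq d$.
\end{proof}

A \textit{\textbf{box}} is a subset $I\times I'$ of $\Omega$ in which each factor is $\{n\}$ or $[n,\infty]$ for some finite $n$. Unions of boxes are the \textit{\textbf{open}} sets. This is the usual compact topology, so the \textit{\textbf{clopen}} (closed and open) sets are the finite unions of boxes.

\section{Spectrum Theorem}\label{s:ST}

Let $\mathfrak M:=(\N_2,\cdot,\N_2)$, where the last entry says that all elements are constants. Its quotients are commutative semigroups with all elements named. We regard its terms as monomials with a coefficient in $\N_1$, the empty product being excluded.

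A rule $\sigma$ \textit{\textbf{generalizes}} $\rho$ iff one substitution, applied to both sides, turns $\sigma$ into $\rho$. This is a partial order. Indeed, a substitution never decreases the number of factors (primes and variables, with multiplicity) of the left side. If two rules generalize each other, both substitutions therefore send variables to single factors. Neither can then increase the number of distinct variables, so both are renamings.

A \textit{\textbf{key}} of type $(k,\ell)\in\N_1^2$ is a rule
\[
p\,(x_1\cdots x_k)^\ell\to q\,x_1\cdots x_k,
\]
where $p\neq q$ are primes. It lies in the fragment $\omega$ iff $(k,\ell)\leq\omega$.

\begin{lemma}\label{l:key}
A key with primes $p,q$ has finitely many generalizations $s\to t$. In each of them, $t$ has coefficient $q$ and contains a variable, and $s$ either has coefficient $p$, or has coefficient $1$ and contains a variable not occurring in $t$.
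\end{lemma}
\begin{proof}
The numbers of factors of $s$ and $t$ are bounded, and their coefficients divide $p$ and $q$, respectively. Every variable of $t$ occurs in $s$, so the term substituted for it does not contain $q$. Hence $t$ has coefficient $q$, and it is not ground because its instance is not. If $s$ has coefficient $1$, the term substituted for one of its variables contains $p$, and this variable cannot occur in $t$.
\end{proof}

\begin{theorem}[Spectrum Theorem]\label{t:ST}
A set $S\subseteq\Omega$ is a spectrum in some algebra iff it is closed, and it is a spectrum in some finite algebra iff it is clopen. In both cases the algebra can be taken to be a quotient of $\mathfrak M$.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Given finitely many rules in a fragment $\omega$, there is a box containing $\omega$ whose points $\omega'$ all satisfy $\omega'\leq\omega$ and admit these rules: keep the finite coordinates of $\omega$, and replace each infinite one by $[n,\infty]$ with $n$ large.

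Suppose that $a\to b\rt_\omega c\to d$ fails. Choose a rule refuting (a) and, if $J^\omega(d)\subsetneq J^\omega(d')$ for some $d'$, also a rule in the difference. The arrow proportion then fails on the whole box belonging to these rules. The same applies to the other three arrow proportions, so spectra are closed.

The truth of a proportion in a fragment depends only on the set of binary relations $\{(s(\w o),t(\w o))\}$ defined by the rules of that fragment. In a finite algebra, finitely many rules of the fragment $\omega$ define all these relations. Hence the truth value is constant on a box containing $\omega$, and the spectrum is clopen.

$(\Leftarrow)$ Write $\Omega\setminus S$ as a union of boxes $B_i$, $i\in I\subseteq\N_1$, with $I$ finite if $S$ is clopen.

\emph{The rules.} Let $(k,\ell)$ be the least point of $B_i$. Choose a key $\rho_i$ of this type. Let $\Sigma_i$ consist of one key of type $(k+1,\ell)$ if the first factor of $B_i$ is a singleton, and one key of type $(k,\ell+1)$ if the second factor is. Then
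\begin{equation}\label{e:box}
\omega\in B_i\quad\Leftrightarrow\quad\text{the fragment $\omega$ contains $\rho_i$ and no member of $\Sigma_i$.}
\end{equation}
Choose one more key $\rho_0=(p_0x\to q_0x)$. We use different primes for different keys and leave infinitely many primes unused. Let $\Sigma:=\bigcup_{i\in I}\Sigma_i$, and let $\Gamma$ consist of $\rho_0$ and the proper generalizations of all the other keys. Take a set of distinct symbols $Z:=\{b,d\}\cup\{d_i\mid i\in I\}$ and put
\[
R_b:=\Gamma\cup\Sigma\cup\{\rho_i\mid i\in I\},\qquad R_d:=\Gamma\cup\Sigma,\qquad R_{d_i}:=\Gamma\cup(\Sigma\setminus\Sigma_i)\cup\{\rho_i\}.
\]

\emph{The algebra.} For every $z\in Z$ and $\sigma\in R_z$, replace the variables of $\sigma$ by distinct \emph{fresh} primes which are used for this pair only. This gives an arrow $s_{z,\sigma}\to t_{z,\sigma}$ between two numbers, which we call \emph{marked}. No marked number divides another one. For different pairs $(z,\sigma)$ this holds because each marked number contains a fresh prime of its pair, and within one pair it follows from Lemma \ref{l:key}.

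Partition $\N_2$ into the classes
\[
a:=\{s_{b,\sigma}\mid\sigma\in R_b\},\qquad c:=\{s_{z,\sigma}\mid z\neq b,\ \sigma\in R_z\},\qquad z:=\{t_{z,\sigma}\mid\sigma\in R_z\}\quad(z\in Z),
\]
the class $0$ of all numbers which divide no marked number, and singletons. Every proper multiple of a marked number or of a member of $0$ lies in $0$. So the partition is a congruence of $\mathfrak M$. We work in the quotient, which is finite if $I$ is.

\emph{The justifications.} We claim that for $z\in Z\setminus\{b\}$,
\begin{equation}\label{e:Jz}
J(z)\text{ is the set of generalizations of members of }R_z.
\end{equation}
Such generalizations belong to $J(z)$ because $R_z\subseteq R_b$. Conversely, let $s\to t\in J(z)$, and choose numbers $\w u$ with $s(\w u)\in c$ and $t(\w u)\in z$. Since $z\neq b$, the term $t$ contains a variable, so $s(\w u)$ and $t(\w u)$ have a common prime factor. By Lemma \ref{l:key} this prime is fresh. Hence $s(\w u)=s_{z,\sigma}$ and $t(\w u)=t_{z,\sigma}$ for one $\sigma\in R_z$. The coefficients of $s$ and $t$ divide members of $a$ and $b$, so they contain no fresh prime of $(z,\sigma)$. Turning these primes in $\w u$ back into variables gives a substitution which takes $s\to t$ to $\sigma$. This proves \eqref{e:Jz}.

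Thus $J(z)$ consists of $R_z$ and the generalizations of $\rho_0$. By Lemma \ref{l:key} no key generalizes another, and therefore
\begin{equation}\label{e:diff}
J(d_i)\setminus J(d)=\{\rho_i\},\qquad J(d)\setminus J(d_i)=\Sigma_i.
\end{equation}

\emph{The spectrum.} The primes $p_0$ and $q_0$ divide only the marked numbers $s_{z,\rho_0}$ and $t_{z,\rho_0}$, respectively. Hence $\rho_0$ is characteristic for $c\to d\rt a\to b$, and $q_0x\to p_0x$ is characteristic for $b\to a\rt d\to c$ and $d\to c\rt b\to a$. These three arrow proportions hold in every fragment. Moreover, the non-trivial rule $\rho_0\in J^\omega(d)$ justifies $c\to d'$ only for $d'\in Z\setminus\{b\}$. So the proportion fails at $\omega$ iff $J^\omega(d)\subsetneq J^\omega(d_i)$ for some $i$. By \eqref{e:box} and \eqref{e:diff}, this happens iff $\omega\notin S$.
\end{proof}

\begin{corollary}
For all $\omega\neq\omega'$, there is a proportion in a finite quotient of $\mathfrak M$ which holds in the fragment $\omega$ and fails in $\omega'$. In some infinite quotient, there is a proportion which holds in the full framework and in no other fragment.
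\end{corollary}
\begin{proof}
Some box contains $\omega$ but not $\omega'$. The set $\{(\infty,\infty)\}$ is closed and not open.
\end{proof}

\section{Multiplicative arithmetical proportions}\label{s:N}

Throughout this section the algebra is $\mathfrak N:=(\N_1,\cdot,\N_1)$, and $\ell=\infty$. No rule is trivial here, since $s(\w o)=1$ has at most one solution.

For a prime $p$, let $v_p(a,b)\in\N^2$ be the pair of exponents of $p$ in $a$ and $b$. Put $H:=\N_1\times\N$, and write $\langle V\rangle$ for the additive monoid generated by $V$. A \textit{\textbf{$k$-monoid}} is a monoid $\langle V\rangle$ with $V\subseteq H$ finite and $|V|\leq k$. A \textit{\textbf{column}} is the set of all points with a given first coordinate. To a rule
\[
\lambda x_1^{m_1}\cdots x_r^{m_r}\to\mu x_1^{n_1}\cdots x_r^{n_r},\qquad (m_i,n_i)\in H,
\]
we attach the monoid $M:=\langle(m_1,n_1),\ldots,(m_r,n_r)\rangle$ and the family $\kappa$ of constants $\kappa_p:=v_p(\lambda,\mu)$. By unique factorization,
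\begin{equation}\label{e:just}
\text{the rule justifies }a\to b\quad\Leftrightarrow\quad v_p(a,b)-\kappa_p\in M\text{ for all primes }p.
\end{equation}
We therefore speak of the rule $(M,\kappa)$.

Let $F\subseteq G\subseteq\N_1^2$ be finite. Choose pairwise distinct primes $q_f$ and $r_g$, for $f\in F$ and $g\in G$. The \textit{\textbf{quadruple of $(F,G)$}} is
\[
a:=\prod_{f\in F}q_f^{f_1},\qquad b:=\prod_{f\in F}q_f^{f_2},\qquad c:=\prod_{g\in G}r_g^{g_1},\qquad d:=\prod_{g\in G}r_g^{g_2}.
\]

\begin{lemma}[Column Lemma]\label{l:col}
Consider the quadruple of $(F,G)$. If no $k$-monoid contains $G$, then $a:b::_kc:d$ fails. Otherwise, let $C_k$ be the intersection of the $k$-monoids containing $G$. Then:
\begin{enumerate}
\item $a\to b\rt_kc\to d$ fails iff there is a $k$-monoid $M$ with $F\subseteq M$ and $G\not\subseteq M$ which contains a point of $C_k$ in the column of each $g\in G$;
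\item $c\to d\rt_ka\to b$ holds.
\end{enumerate}
\end{lemma}
\begin{proof}
As $ab$ and $cd$ are coprime, $J^k(d)$ consists of the rules $(M,0)$ of the fragment with $G\subseteq M$. This gives the first assertion.

If a rule $(M,0)$ justifies $c\to d'$, then all prime factors of $d'$ divide $c$. So $J^k(d)\subseteq J^k(d')$ iff $d'$ is composed of the primes $r_g$ and all points $g^*:=v_{r_g}(c,d')$ lie in $C_k$. In that case $J^k(d')$ consists of the rules $(M,0)$ of the fragment for which $M$ contains $F$ and all $g^*$. By the choice of $d'$, each $g^*$ can be any point of $\N^2$ in the column of $g$. This proves (1).

Likewise, if all rules in $J^k(d)$ justify $a\to b'$, then $ab'$ and $cd$ are coprime. Every rule which justifies both $c\to d$ and $a\to b'$ then has the form $(M,0)$ with $F\subseteq G\subseteq M$, and so it justifies $a\to b$. This proves (2).
\end{proof}

\subsection{The height of the hierarchy}

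Let $K(N)$ be the least $K$ such that $a:b::_kc:d$ is equivalent to $a:b::c:d$ for all $k\geq K$ and all $a,b,c,d\leq N$.

\begin{theorem}[Height Theorem]\label{t:height}
$K(N)$ is finite, and $K(N)=\Theta\big((\log N/\log\log N)^{2/3}\big)$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} For $R\geq3$, consider the quadruple of
\[
F:=\{(u,v)\in\N_1^2\mid R<u+v<2R\},\qquad G:=F\cup\{(R,R)\}.
\]
We have $n:=|F|=(R-1)(3R-2)/2>2R$. So $\langle(1,i)\mid0\leq i<2R\rangle$ is an $(n-1)$-monoid, and it contains $G$.

Let $M$ be any $(n-1)$-monoid containing $F$. Some point of $F$ is not a generator, so it is a sum of two non-zero points of $M$. One of them, say $w$, has coordinate sum less than $R$. Then $(R,R)-w\in F$, and hence $G\subseteq M$. Thus both arrow proportions in Lemma \ref{l:col} hold for $k=n-1$. So do the other two, because $F$ and $G$ are invariant under exchanging coordinates.

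In the full framework the proportion fails by Lemma \ref{l:col}(1), since $\langle F\rangle$ omits $(R,R)$ and contains $(R,1)\in F$. If we use the first $2n+1$ primes, Chebyshev's bound shows that the four numbers have logarithm $O(R^3\log R)$. For large $N$, they are at most $N$ for some $R$ of order $(\log N/\log\log N)^{1/3}$, and then $K(N)\geq n$.

\emph{Upper bound.} Let $m$ be the largest number of distinct non-zero vectors in a family $w_p\in\N^2$ satisfying $w_p\leq v_p(a,b)$ for all primes $p$, where $a,b\leq N$. Suppose $m\geq16$, and pick one prime for each of the $m$ vectors. At most $m/4$ of these primes are at most $m/4$, and at most $m/4$ of the vectors have both coordinates below $r:=\lfloor\sqrt m/2\rfloor$. Hence $N^2\geq ab\geq(m/4)^{rm/2}$, which gives $m=O((\log N/\log\log N)^{2/3})$.

It now suffices to show that $a\to b\rt_kc\to d$ is equivalent to $a\to b\rt c\to d$ whenever $k\geq2m+2$ and $a,b,c,d\leq N$. Put $\alpha_p:=v_p(a,b)$ and $\gamma_p:=v_p(c,d)$. For constants $\kappa$, let
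\[
V_\kappa:=\{\alpha_p-\kappa_p,\ \gamma_p-\kappa_p\mid p\text{ prime}\}\setminus\{0\},
\]
and call $\kappa$ \emph{feasible} iff $V_\kappa\subseteq H$. In that case $|V_\kappa|\leq2m$. If $(M,\kappa)\in J(d)$, then $\kappa$ is feasible, the rule $(\langle V_\kappa\rangle,\kappa)$ lies in $J^k(d)$, and $\langle V_\kappa\rangle\subseteq M$. Consequently $J(d)$ is empty iff $J^k(d)$ is, and $J(d)\subseteq J(d')$ iff $J^k(d)\subseteq J^k(d')$. So failure in the fragment $k$ implies failure in the full framework.

For the converse, assume $\emptyset\neq J(d)\subsetneq J(d')$. Take $(M,\kappa)\in J(d')\setminus J(d)$, and put $\gamma_p':=v_p(c,d')$. If $d''$ takes each of its exponents either from $d$ or from $d'$, then $J(d)\subseteq J(d'')$ by \eqref{e:just}. It remains to find such a $d''$ and a rule in $J^k(d'')\setminus J(d)$. We distinguish two cases.
\begin{enumerate}
\item Suppose that $\kappa$ is not feasible. Then $\gamma_q-\kappa_q\notin H\cup\{0\}$ for some prime $q$. Let $d''$ agree with $d'$ at $q$ and with $d$ elsewhere, and let $\kappa^0$ be feasible. Take the constants $\kappa_q$ at $q$ and $\kappa^0_p$ at $p\neq q$, and the monoid generated by $V_{\kappa^0}$, $\alpha_q-\kappa_q$, and $\gamma'_q-\kappa_q$. This rule is as required.
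\item Suppose that $\kappa$ is feasible. Choose $g\in V_\kappa\setminus M$ with least first coordinate, and let $M':=\langle V_\kappa\setminus\{g\}\rangle$. Then $g\notin M'$, for otherwise $g$ would be a sum of points of $V_\kappa$ with smaller first coordinates, all of which lie in $M$. Let $d''$ agree with $d'$ at the primes with $\gamma_p-\kappa_p=g$ and with $d$ elsewhere. For these primes, $\gamma'_p-\kappa_p$ lies in $\langle V_\kappa\rangle$ because $J(d)\subseteq J(d')$. It lies in the column of $g$, and it differs from $g$ because it lies in $M$. Hence it lies in $M'$. The points $\alpha_p-\kappa_p\in M$ also differ from $g$, so they lie in $M'$. Thus $(M',\kappa)$ is as required.\qedhere
\end{enumerate}
\end{proof}

\subsection{Number spectra}

We next show that below this height the truth value can change at will. We use Carath\'eodory's theorem in the following form \cite[Corollary 7.1i]{Schrijver86}: a non-negative linear combination of vectors in $\mathbb R^k$ is a non-negative linear combination of a linearly independent subset of them.

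\begin{lemma}\label{l:Car}
Let $T$ be a finite set of primes with $\theta:=\sum_{p\in T}1/p\leq1$. Let $M$ be a submonoid of $\mathbb Q^2$ with at most $k<\infty$ generators which contains $(1,0)$, $(1,1)$, and $(1/p,0)$ for all $p\in T$. Then $(k-1-\theta,0)\in M$.
\end{lemma}
\begin{proof}
Choose a linear map $\pi:\mathbb R^k\to\mathbb R^2$ with $\pi(\N^k)=M$, and vectors $w_p\in\N^k$ with $\pi(w_p)=(1/p,0)$. They lie in the kernel of the second coordinate of $\pi$, which has dimension $k-1$ because $(1,1)\in M$. By Carath\'eodory's theorem,
\[
\sum_{p\in T}w_p=\sum_{p\in T'}\lambda_p\,p\,w_p,\qquad\text{where }T'\subseteq T,\quad|T'|\leq k-1,\quad\lambda_p\geq0.
\]
Applying $\pi$ gives $\sum_{p\in T'}\lambda_p=\theta\leq1$. Hence the integer vector
\[
\sum_{p\in T'}p\,w_p-\sum_{p\in T}w_p=\sum_{p\in T'}(1-\lambda_p)\,p\,w_p
\]
is non-negative, and its image $(|T'|-\theta,0)$ lies in $M$. Now add $k-1-|T'|$ copies of $(1,0)$.
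\end{proof}

\begin{theorem}[Number Spectrum Theorem]\label{t:NST}
A set $S\subseteq\Nb$ has the form $\{k\mid a:b::_kc:d\}$ for some $a,b,c,d$ in $\mathfrak N$ iff
\begin{enumerate}
\item $S=\Nb$, or
\item $1\notin S$, and $S$ contains or is disjoint from $[K,\infty]$ for some finite $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(\Rightarrow)$ The number $K$ exists by Theorem \ref{t:height}. If $1\in S$, each of the four arrow proportions has a justification whose left side is a constant or an injective term $\lambda x^m$. These rules are characteristic, so $S=\Nb$ by Fact \ref{f:char}.

$(\Leftarrow)$ The quadruple $(1,1,1,1)$ gives $\Nb$. Let $S$ be as in (2), with $K\geq2$, and put $E:=\{2,\ldots,K\}\setminus S$.

\emph{The points.} Choose pairwise disjoint sets of primes $T_j$, $j\in E$, with $|T_j|=\min(j,K-1)$. Put
\[
\theta_j:=\sum_{p\in T_j}\frac1p,\qquad\theta:=\sum_{j\in E}\theta_j,\qquad\eta_j:=\sum_{i\in E,\ i<j}\theta_i,\qquad u_j:=j-1-\theta_j.
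\]
By choosing the sets in order of decreasing $j$, with ever larger primes, we can ensure that $\theta<1$ and that $\eta_j<1/p$ for all $p\in T_j$. Let $Q$ be the product of all the chosen primes, and define
\[
F:=\{(1,0),(1,1)\}\cup\{(1/p,0)\mid p\text{ a prime factor of }Q\},\qquad G:=F\cup\{(u_j,1)\mid j\in E\}.
\]
Let $B:=QK+1$. The linear bijection $\Phi(u,h):=(Qu,BQu+h)$ of $\mathbb Q^2$ maps columns to columns. It maps $G$, and all generators listed below, into $\N_1^2$. We take the quadruple of $(\Phi F,\Phi G)$, and we describe points and monoids by their preimages under $\Phi$.

\emph{The monoids.} Every monoid containing $(1,0)$, all $(1/p,0)$, and $(1-\theta,1)$ contains $G$, because
\[
(1,1)=(1-\theta,1)+(\theta,0),\qquad(u_j,1)=(1-\theta,1)+(j-2+\theta-\theta_j,0).
\]
In particular, the $2$-monoid $M_0:=\langle(1/Q,0),(1-\theta,1)\rangle$ contains $G$. No $1$-monoid does, so the proportion fails for $k=1$.

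Fix $j\in E$ and write $T_j=\{p_1,p_2,\ldots\}$. For $0\leq r<|T_j|$, put
\[
\delta_r:=p_1\cdots p_r/Q,\qquad L_r:=\langle1/p_1,\ldots,1/p_r,\delta_r\rangle\subseteq\mathbb Q.
\]
The number $1$ and the reciprocals of all chosen primes other than $p_1,\ldots,p_r$ are multiples of $\delta_r$. For $z\in\delta_r\mathbb Z$ we have
\begin{equation}\label{e:L}
z+\sum_{i\leq r}\Big(1-\frac1{p_i}\Big)\in L_r\quad\Leftrightarrow\quad z\geq0.
\end{equation}
The direction from right to left is clear. For the other one, multiply a representation by $Q$ and reduce modulo $p_i$. This shows that the coefficient of $1/p_i$ is congruent to $-1$, and hence at least $p_i-1$.

Consider the $j$-monoid
\[
M_j:=(L_{j-2}\times\{0\})+\langle(1-\eta_j,1)\rangle.
\]
It contains $F$. It also contains $(u_i,1)$ for $i\in E\setminus\{j\}$, since $u_i-(1-\eta_j)=i-2+\eta_j-\theta_i$ is a multiple of $\delta_{j-2}$ and is non-negative: for $i<j$ we have $\eta_j\geq\theta_i$, and for $i>j$ we have $i\geq3$. Let $\vartheta:=\sum_{i>j-2}1/p_i$, so that $\eta_j<\vartheta<1$. By \eqref{e:L}, the point $(u_j,h)$ lies in $M_j$ iff $h\in\N$ and $1-\vartheta-h(1-\eta_j)\geq0$, that is, iff $h=0$. In summary,
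\begin{equation}\label{e:Mj}
M_j\supseteq G\setminus\{(u_j,1)\},\text{ and }(u_j,0)\text{ is the only point of }M_j\text{ in its column.}
\end{equation}

If $j<K$, we also consider the two $(j+1)$-monoids
\[
M_j+\langle(u_j,1)\rangle\qquad\text{and}\qquad(L_{j-1}\times\{0\})+\langle(1-\theta,1)\rangle.
\]
Both contain $G$. In the column of $(u_j,1)$, the first has only the points $(u_j,0)$ and $(u_j,1)$. The second omits $(u_j,0)$, by \eqref{e:L} with $z=-1/p_j$. Therefore
\begin{equation}\label{e:Ck}
\text{if $j<K$ and $j<k$, then $(u_j,1)$ is the only point of $C_k$ in its column.}
\end{equation}

\emph{Three arrow proportions hold for all $k\geq2$.} One of them is given by Lemma \ref{l:col}(2). With $R:=Q(1-\theta)$, the rule $(M_0,0)$ reads $xy^R\to x^By^{BR+1}$. Its converse justifies $b\to a$ and $d\to c$. Every non-zero exponent in $b$ or $d$ has the form $BQu+h$, where $Qu<B$ and $h\in\{0,1\}$. An equation $Bm+(BR+1)n=BQu+h$ with $m,n\in\N$ forces $n\leq Qu<B$ and $n\equiv h\pmod B$, so $n=h$. Hence each of $x^By^{BR+1}=b$ and $x^By^{BR+1}=d$ has only one solution. The converse rule is thus characteristic for $b\to a\rt d\to c$ and for $d\to c\rt b\to a$.

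\emph{The remaining arrow proportion.} We apply Lemma \ref{l:col}(1) for $k\geq2$.

Suppose that $k\notin S$. Then $j:=\min(k,K)\in E$, and $(u_j,0)\in C_k$. For $k<K$ this is Lemma \ref{l:Car}, and for $k\geq K$ it follows from $u_K=\sum_{p\in T_K}(p-1)/p$. By \eqref{e:Mj}, the monoid $M_j$ shows that $a\to b\rt_kc\to d$ fails.

Suppose that $k\in S$, and let $M\supseteq F$ be a $k$-monoid containing a point of $C_k$ in the column of each point of $G$. Let $j\in E$, so that $j\neq k$. If $k<j$, then Lemma \ref{l:Car} gives
\[
(u_j,1)=(k-1-\theta_j,0)+(j-1-k)(1,0)+(1,1)\in M.
\]
If $k>j$, then $j<K$ by the choice of $K$, and $(u_j,1)\in M$ by \eqref{e:Ck}. So $G\subseteq M$, and $a\to b\rt_kc\to d$ holds.
\end{proof}

\begin{example}
For $S=\Nb\setminus\{1,3\}$, take $K=4$ and $T_3=\{2,3,7\}$. The exponents of $a$ are $42,42,21,14,6$, and $c$ has the further exponent $43$, the largest integer outside $\langle6,14,21\rangle$. The resulting proportion holds with two variables, fails with three, and holds with four or more.
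\end{example}

\section{Word proportions}\label{s:W}

Let $A$ be a finite non-empty alphabet. We consider the algebra $(A^\ast,\cdot,A^\ast)$ of all words and the algebra $(A^+,\cdot,A^+)$ of non-empty words. We view terms as strings of variables and letters, and we call these letters the constants of the term. A \textit{\textbf{replacement}} is a quadruple
\[
\w a=\w a_1e\w a_2,\qquad\w b=\w a_1f\w a_2,\qquad\w c=\w c_1e\w c_2,\qquad\w d=\w c_1f\w c_2,
\]
where $e,f$ are letters and $\w a_1,\w a_2,\w c_1,\w c_2\in A^+$.

Stroppa and Yvon \cite{Stroppa06} put four words in proportion if they can be cut into equally many factors such that, in each position, the four factors have the pattern $(u,u,v,v)$ or $(u,v,u,v)$. Every replacement is of this kind, with three factors. The version in which all factors are letters is compared with the present framework in \cite[Theorem 43]{AnticII}. The next example shows that this restriction cannot be dropped.

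\begin{example}\label{e:SY}
In both word algebras, the replacement
\[
pmeq:pmfq::remer:rfmer
\]
fails in the full framework. Indeed, $p$ and $q$ are not constants of any rule in $J(rfmer)$. The endomorphism which sends $p$ to $re$ and $q$ to $r$, and fixes the other letters, takes $pmeq\to pmfq$ to $remer\to remfr$. Hence $J(rfmer)\subseteq J(remfr)$, and the rule $xmey\to xmfy$ shows that the inclusion is strict. This is also a counterexample to the first theorem of \cite[\S6]{AnticII}, whose proof treats terms such as $xey$ as injective.
\end{example}

Elaborating this argument gives control over both $k$ and $\ell$.

\begin{theorem}[Word Spectrum Theorem]\label{t:WST}
Let $S\subseteq\Omega$ be clopen. Assume that $S$ has no point with $k=1$, and that for each $k\in\{2,3,\infty\}$ it contains either all or none of the points $(k,\ell)$. Then there is a replacement over some finite alphabet $A$ whose spectrum is $S$, both in $(A^\ast,\cdot,A^\ast)$ and in $(A^+,\cdot,A^+)$.
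\end{theorem}
\begin{proof}
Choose $K\geq4$ such that membership of $(k,\ell)$ in $S$ depends only on $\min(k,K)$ and $\min(\ell,K)$. Let $\prec$ be the lexicographic order on $\Omega$, comparing $k$ first. List the points
\[
(2,1),\qquad(3,1),\qquad(k,\ell)\text{ with }4\leq k<K\text{ and }\ell\leq K,\qquad(K,1)
\]
in decreasing order as $(K,1)=\tau_1\succ\cdots\succ\tau_n=(2,1)$. Put $I_1:=\{\omega\mid\tau_1\preceq\omega\}$ and $I_i:=\{\omega\mid\tau_i\preceq\omega\prec\tau_{i-1}\}$ for $i>1$. These sets partition the points with $k\geq2$. Each $I_i$ is contained in $S$ or disjoint from it, and all $\omega\in I_i$ satisfy $\tau_i\leq\omega$ componentwise. Let $E:=\{i\mid I_i\cap S=\emptyset\}$.

\emph{The words.} The alphabet consists of letters $e,f,g$, a blank $\square$, and letters called \emph{markers} and \emph{stars}. Each marker and each star will occur exactly once in $\w a$. In particular, every symbol $\ast$ below stands for a new star.

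A \emph{gadget} of type $(2,1)$ or $(3,1)$ is a single marker. A gadget of type $(k,\ell)$ with $k\geq4$ consists of $k+\ell-3$ markers with one letter between any two consecutive ones; $k-4$ of these letters are stars, and the other $\ell$ are equal to $g$. Take \emph{left gadgets} $\w u_1,\ldots,\w u_n$ and \emph{right gadgets} $\w v_1,\ldots,\w v_{n-1}$, where those with index $i$ have type $\tau_i$. Put
\[
\w a_1:=\ast\,\w u_1\ast\w u_2\cdots\ast\w u_n,\qquad\w a_2:=\ast\,\w v_{n-1}\ast\cdots\ast\w v_1\,\ast.
\]

For a word $\w x$, write $[\w x]:=\square\w x\square$. Let $\w w$ be a gadget with markers $m_1,\ldots,m_r$, in this order. Its \emph{copy} $\bar{\w w}$ arises by replacing all stars and all letters $g$ with blanks. Its \emph{defective copy} $\bar{\w w}^{(i)}$ arises by also replacing $m_i$ with a blank. Put
\[
D(\w w):=[\bar{\w w}^{(1)}]\cdots[\bar{\w w}^{(r)}].
\]
Since the $i$th defective copy lacks $m_i$, induction on $i$ shows that $m_1\ldots m_i$ is not a subsequence of the first $i$ of them. So $m_1\ldots m_r$ is not a subsequence of $D(\w w)$. (Separating words by their subsequences is a classical device \cite{Simon75}.)

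Let $e_j:=e$ for $j\in E$, and $e_j:=\square$ otherwise. Define
\begin{align*}
\w z_j&:=[\bar{\w u}_j]\,e_j\,[\bar{\w v}_{n-1}]\cdots[\bar{\w v}_j]\quad(1\leq j<n),&\w z_n&:=\bar{\w u}_ne_n,\\
\w c_1&:=D(\w u_1)\cdots D(\w u_n),&\w c_2&:=\w z_1\cdots\w z_n\,D(\w v_{n-1})\cdots D(\w v_1).
\end{align*}
This defines the replacement. Put $\w d_0:=\w d$. For $j\in E$, let $\w d_j$ arise from $\w c$ by replacing the occurrence $e_j$ with $f$.

\emph{The justifications.} Call $\w u_i$ \emph{available} in $\w d_j$ iff $i\leq j$, and call $\w v_i$ available in $\w d_j$ iff $i\geq j$. Say that a rule $s\to t$ \emph{spells} a gadget iff all markers of that gadget are constants of $t$. We prove three claims, for $j,j'\in E\cup\{0\}$.
\begin{enumerate}
\item A rule in $J^\omega(\w d_j)$ has at least two variables. If it spells a gadget of type $\tau$, then this gadget is available in $\w d_j$, and $\tau\preceq\omega$.
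\item Every gadget $\w w$ of type $\tau$ is spelled by a rule $\rho_{\w w}$ of the fragment $\tau$ which lies in $J(\w d_j)$ whenever $\w w$ is available in $\w d_j$.
\item If a rule in $J(\w d_{j'})$ spells no left gadget, and all right gadgets which it spells are available in $\w d_j$, then it lies in $J(\w d_j)$.
\end{enumerate}

For (1), fix values of the variables under which $s\to t$ becomes $\w a\to\w b$. No value contains $f$, as $f$ does not occur in $\w a$. So $f$ is a constant of $t$. The stars and $g$ are not constants of the rule, as they occur neither in $\w c$ nor in $\w d_j$. There are stars on both sides of $f$ in $\w b$, and a variable whose value contains a star occurs at most once in $t$. So there are at least two variables.

Suppose that the rule spells $\w w$. The constants of $t$ form a common subsequence of $\w b$ and $\w d_j$. If $\w w$ were not available, its markers would occur on the relevant side of $f$ in $\w d_j$ only within $D(\w w)$, which does not contain them as a subsequence. So $\w w$ is available.

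The markers of $\w w$ and the letter $f$ cut $\w b$, and correspondingly $t$, into pieces. If $\tau$ is $(2,1)$ or $(3,1)$, then two or three pieces of $\w b$, respectively, contain a star, and each needs a variable of its own. If $\tau=(k,\ell)$ with $k\geq4$, then $k-1$ pieces contain a star, and $\ell$ further pieces are equal to $g$. Each of the latter needs an occurrence of a variable with value $g$. So the rule has at least $k$ variables, and if it has exactly $k$, one of them occurs at least $\ell$ times in $t$. In all cases $\tau\preceq\omega$.

For (2), cut $\w b$ in the same way. Replace each piece containing a star by a variable of its own, and all pieces $g$ by one further variable. This gives $t$, and replacing $f$ with $e$ gives $s$. The rule $\rho_{\w w}:=s\to t$ lies in the fragment $\tau$ and justifies $\w a\to\w b$. If $\w w\neq\w u_n$ is available in $\w d_j$, then $[\bar{\w w}]$ occurs on the appropriate side of $f$ in $\w d_j$. If $\w u_n$ is available, then $j=n$ and $\bar{\w u}_n$ immediately precedes $f$. In both cases the rule justifies $\w c\to\w d_j$ with non-empty values.

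For (3), note that the constants of the rule are among $e$, $f$, and the markers. A marker which is not a constant of $t$ lies in the value of a variable. This variable occurs in $s$, and the marker occurs only once in $\w a$, so the marker is not a constant of $s$ either. Thus every gadget which is not spelled has a marker that is not a constant of the rule. We now align $\w b$ with $\w d_j$ as follows.
\begin{itemize}
\item Each $\w u_i$ with $i<n$, and each unavailable $\w v_i$, goes to a defective copy in $D(\w u_i)$ or $D(\w v_i)$ whose missing marker is not a constant of the rule.
\item The single marker $\w u_n$, which is not a constant, goes to the letter immediately preceding $f$, and $f$ goes to $f$.
\item Each available $\w v_i$ goes to its copy in $\w z_{\max(j,1)}$.
\item The stars outside the gadgets go to the remaining stretches of $\w d_j$.
\end{itemize}
The targets occur in the right order, and the blanks make all stretches non-empty. The only repeated letter of $\w b$ is $g$, and it always goes to $\square$. So the alignment defines a non-erasing endomorphism $h$ with $h(\w b)=\w d_j$, where we put $h(e):=e$ and $h(\square):=\square$. It satisfies $h(\w a)=\w c$ and fixes all constants of the rule. Applying $h$ to the values of the variables shows that the rule justifies $\w c\to\w d_j$.

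\emph{The spectrum.} For $k=1$, the set $J^\omega(\w d)$ is empty by (1), so the proportion fails. Let $\omega\in I_i$. This fragment contains $xey\to xfy$ and its converse. As $e$ occurs once in $\w a$, and $f$ once in each of $\w b$ and $\w d$, these rules provide characteristic justifications for the three arrow proportions other than $\w a\to\w b\rt\w c\to\w d$. Moreover, $xey\to xfy$ is non-trivial and justifies $\w c\to\w d'$ only if $\w d'$ is some $\w d_j$. It remains to compare $J^\omega(\w d)$ with $J^\omega(\w d_j)$ for $j\in E$. By (1), the rules in these sets spell only gadgets of index at least $i$.
\begin{itemize}
\item If $j>i$, then $\rho_{\w v_i}\in J^\omega(\w d)\setminus J^\omega(\w d_j)$.
\item If $j<i$, then no rule in either set spells a left gadget, and all right gadgets spelled are available in both words. By (3), the two sets are equal.
\item If $j=i$, then $J^\omega(\w d)\subseteq J^\omega(\w d_j)$ by (1) and (3), and $\rho_{\w u_i}$ shows that the inclusion is strict.
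\end{itemize}
So the proportion fails at $\omega$ iff $i\in E$, that is, iff $\omega\notin S$.
\end{proof}

\begin{corollary}
Every assignment of truth values to finitely many fragments $(k,\ell)$ with $4\leq k<\infty$ is realized by a replacement over some finite alphabet.
\end{corollary}
\begin{proof}
Around each point which is assigned ``true'', choose a box $\{k\}\times I'$ containing no other given point. Apply Theorem \ref{t:WST} to the union of these boxes.
\end{proof}

When the empty word is present, no fixed alphabet suffices for these results.

\begin{proposition}\label{p:2q}
In $(A^\ast,\cdot,A^\ast)$, the relations $::_k$ and $::$ coincide for all $k\geq2|A|$.
\end{proposition}
\begin{proof}
Let $\rho\in J(\w d')$, and take two variables $y_e,z_e$ for each letter $e$. Suppose that a variable $x$ of $\rho$ has the value $\w o$ when $\rho$ justifies $\w a\to\w b$, and the value $\w u$ when it justifies $\w c\to\w d'$. Substitute for $x$ the word $\w o$ written in the $y_e$, followed by $\w u$ written in the $z_e$. Doing so for all $x$ gives a rule in $J^k(\w d')$: put $(y_e,z_e)=(e,\varepsilon)$ for the first arrow and $(y_e,z_e)=(\varepsilon,e)$ for the second. Every arrow justified by this rule is justified by $\rho$.

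Hence the sets $J(\w d')$ and the sets $J^k(\w d')$ agree as to emptiness and satisfy the same inclusions. Finally, no rule is trivial, since $s(\w o)=\varepsilon$ has at most one solution.
\end{proof}

For $|A|=1$, this says that two variables suffice in $(\N,+,\N)$, in contrast to Theorem \ref{t:height} for multiplication.

\section{Conclusion}

We set out to determine how the $(k,\ell)$-fragments are related. In general algebras, the only constraint on the spectrum of a proportion is that it is closed. For numbers and words, the truth value can change any finite number of times as the fragment grows. So agreement among many small fragments is by itself no guarantee for the full framework. One needs a bound which depends on the domain, such as those of Theorem \ref{t:height} and Proposition \ref{p:2q}.

Several questions remain for future research.

In \S\ref{s:N} we varied only the number of variables. It is open which \textbf{spectra in $\ell$} occur for the positive integers. Here further laws appear, since a rule with exponents at most $\ell$ never needs more than $\ell(\ell+1)$ variables.

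Theorem \ref{t:WST} is not a \textbf{full classification of word spectra}, because of its assumptions for $k\in\{1,2,3,\infty\}$. Some restriction for $k=1$ is necessary, as rules with one variable are characteristic. We do not know whether the other three can be removed. We also do not know whether a \textbf{fixed alphabet} suffices in $(A^+,\cdot,A^+)$, where the proof of Proposition \ref{p:2q} does not apply.

\begin{thebibliography}{10}

\bibitem{Antic22}
C.~Anti\'c (2022). Analogical proportions. \emph{Annals of Mathematics and Artificial Intelligence}, 90(6), 595--644.

\bibitem{AnticSim}
C.~Anti\'c (2023). Generalization-based similarity. arXiv:2302.10096.

\bibitem{AnticII}
C.~Anti\'c (2024). Analogical proportions II. arXiv:2405.13461.

\bibitem{Bogart22}
T.~Bogart, C.~O'Neill, and K.~Woods (2022). When is a numerical semigroup a quotient? arXiv:2212.08285.

\bibitem{Gentner83}
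D.~Gentner (1983). Structure-mapping: A theoretical framework for analogy. \emph{Cognitive Science}, 7(2), 155--170.

\bibitem{Lepage03}
Y.~Lepage (2003). \emph{De l'analogie rendant compte de la commutation en linguistique}. Habilitation thesis, Universit\'e Joseph Fourier, Grenoble.

\bibitem{Miclet09}
L.~Miclet and H.~Prade (2009). Handling analogical proportions in classical logic and fuzzy logics settings. In \emph{ECSQARU 2009}, LNAI 5590, 638--650. Springer.

\bibitem{Schrijver86}
A.~Schrijver (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem{Simon75}
I.~Simon (1975). Piecewise testable events. In \emph{Automata Theory and Formal Languages}, LNCS 33, 214--222. Springer.

\bibitem{Stroppa06}
N.~Stroppa and F.~Yvon (2006). Formal models of analogical proportions. Technical report, \'Ecole Nationale Sup\'erieure des T\'el\'ecommunications, Paris.

\end{thebibliography}

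\end{document}
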